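# Multi-Virus Spread with a Shared Resource: Global Convergence on Pooled Networks and a Rank-One Criterion for Bistability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ competing viruses that spread among $n$ population nodes by direct contact and through a shared resource. The healing rates may depend on both the node and the virus. We call the network *separable* if its effective contact matrices, which add the two routes, are positive rank-one matrices with a common row factor. We call it *pooled* if, in addition, this row gives the contamination weights and, for each virus, the resource accounts for the same share of exposure at every node. We prove that i) on a pooled network every trajectory converges, for all $m$, $n$ and healing rates, and its limit maximizes an explicit concave function; ii) for almost all healing rates, convergence from states containing all viruses withstands small changes of all parameters; and iii) for $m,n\ge3$, a strongly connected network with transmission inside every node is bistable for some healing rates if, and only if, it is not separable. When only one of the two routes is in use, every such network is therefore either bistable for some healing rates or globally convergent for all of them. On pooled networks we also obtain the exact threshold, and the least healing budget, for eradicating a family of malignant viruses with a family of benign ones.

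## I. Introduction

In 1854 an outbreak of cholera in London was traced to a single water pump [1]. A shared resource of this kind links subpopulations that may never meet. The networked susceptible-infected-water-susceptible (SIWS) model [2] adds such a resource to the susceptible-infected-susceptible (SIS) model. Janson, Gracy, Paré, Sandberg and Johansson [3] extended it to several viruses that compete through cross-immunity. The basic question for this model is which viruses survive, and whether the answer can be read off from the parameters alone.

For two viruses, [3] shows that a coexisting equilibrium exists when each virus can invade the other. It also shows that a virus with entrywise stronger parameters has the only locally stable equilibrium, so that a benign virus can serve as a vaccine. Uniqueness and stability of the coexisting equilibrium, and coexistence of more than two viruses, are left open there.

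The bi-virus SIS model has since been studied as a monotone system. For generic parameters, almost all of its trajectories converge [4]. Their limit can depend on the initial state [5], [4], [6]. In particular, given almost any network layer for one virus, one can design a second layer so that either virus can win [7]. With three viruses monotonicity is lost, and the global endemic convergence result in [8] concerns identical viruses.

For arbitrarily many strains, global results mostly assert that one strain excludes the rest. They cover a single susceptible class [9]–[11], regular multipartite networks [12], and an age-structured model on degree-based networks with a homogeneous recovery rate [13]. To our knowledge, they leave two things unresolved: global convergence when many SIS viruses with different healing rates coexist, and the identification of the networks on which bistability is impossible.

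### Paper Contributions

(i) On pooled networks, every trajectory converges and the limit solves a concave program; see Theorem 2. For almost all healing rates, the outcome of competition among all the viruses is stable under arbitrary small perturbations; see Theorem 3.

(ii) For $m,n\ge3$ and strongly connected networks with transmission inside every node, separability is necessary and sufficient to exclude bistability for all healing rates; see Theorems 1 and 4. If only one transmission route is in use, we obtain a dichotomy between global convergence and bistability; see Corollary 2.

(iii) On pooled networks, we determine the threshold and the cost of the virus-as-vaccine strategy, for any number of benign and malignant viruses; see Theorem 5.

Some ingredients have precedents. Our concave function has the form of the Poisson log-likelihood in [14]. For one virus, its maximum appears as a persistence exponent in [15]. Our Lyapunov function is modelled on the free energy of the EM algorithm [16]. Convex Lyapunov functions also select the outcome in symmetric Lotka–Volterra competition [17].

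### Paper Outline

Section II gives the model and the problems, and Section III collects preliminary facts. Sections IV–VI treat equilibria, global convergence and bistability. Section VII concerns mitigation, Section VIII gives an example, and Section IX concludes. The longer proofs are in the Appendix.

### Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector, taken as a row or a column according to context. For vectors, $a\ge b$ and $a\gg b$ mean weak and strict inequality in every entry, and $a>b$ means $a\ge b$ with $a\ne b$. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. We set $0\log0=0$.

## II. Problem Formulation

### A. The multi-virus SIWS model

Let $p_i^k$ be the fraction of node $i\in[n]$ infected by virus $k\in[m]$. Let $z^k$ be the contamination of the resource by that virus, and let $s=\mathbf 1-\sum_kp^k$ collect the susceptible fractions. The model of [3] is

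$$
\dot p^k=-D^kp^k+\operatorname{diag}(s)\,(B^kp^k+b^kz^k),\qquad 
\dot z^k=\delta_w^k\,(c^kp^k-z^k). \tag{1}
$$

The matrix $B^k$ holds the node-to-node infection rates, the column $b^k$ the resource-to-node infection rates, and the row $c^k$ the contamination weights. We call $(B^k,b^k,c^k)_{k\in[m]}$ the *network*. The matrix $D^k=\operatorname{diag}(\delta_i^k)$ holds the healing rates, and $\delta_w^k$ is a decay rate. If every $b^k$ vanishes, then $p$ follows the multi-virus SIS model.

With $y^k=(p^k,z^k)$ and $y=(y^1,\dots,y^m)$, we have

$$
\dot y^k=J_k(s)y^k,\qquad 
J_k(s)=\begin{bmatrix}\operatorname{diag}(s)B^k-D^k&\operatorname{diag}(s)b^k\\ \delta_w^kc^k&-\delta_w^k\end{bmatrix}.
$$

Virus $k$ is *present* if $p^k(0)\neq0$ or $b^kz^k(0)\ne0$. Otherwise $p^k\equiv0$ and $z^k\to0$. The *survivors* of an equilibrium are the viruses with $y^k\neq0$. An equilibrium is *exponentially stable* if the Jacobian of (1) there is Hurwitz. The system is *bistable* if it has at least two such equilibria in

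$$
\mathcal D=\{y\ge0:\ s\ge0\}.
$$

### B. Problem Statements

(i) On which networks does every trajectory converge, whatever the healing rates, and how is the limit computed?

(ii) Which networks are bistable for some healing rates?

(iii) When do benign viruses eradicate malignant ones from every initial state in which all are present, and at what cost?

### C. Positivity assumptions and network classes

**Assumption 1.** For all $i$ and $k$, we have $\delta_i^k>0$ and $\delta_w^k>0$, the entries of $B^k,b^k,c^k$ are nonnegative, and $c^k\mathbf 1=1$. ■

This assumption is in force throughout. The normalization of $c^k$ is part of the scaling in [3]. Define the *effective contact matrix* $A^k=B^k+b^kc^k$.

**Assumption 2.** Each $A^k$ is irreducible and has a positive diagonal. ■

Thus each layer is strongly connected, and individuals in one node can infect each other, directly or through the resource.

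**Definition 1.** The network is *separable* if there are columns $u^k\gg0$ and a row $c\gg0$, with $c\mathbf 1=1$, such that $A^k=u^kc$ for all $k$. It is *pooled* if, moreover, there are $\theta_k\in[0,1]$ such that

$$
c^k=c,\qquad b^k=\theta_ku^k,\qquad B^k=(1-\theta_k)u^kc\qquad\text{for all }k. \quad ■
$$

The case $\theta_k=1$ is spread through the resource alone, with arbitrary positive infection rates. The case $\theta_k=0$ is SIS spread under proportionate mixing, which includes degree-based models of uncorrelated networks. Equality of the $c^k$ is also assumed in [3, Theorem 8].

**Lemma 1.** The set $\mathcal D$ and the compact set $\mathcal D'=\{y\in\mathcal D: z^k\le2\ \forall k\}$ are positively invariant. Every trajectory in $\mathcal D$ enters $\mathcal D'$ and has $s(t)\gg0$ for $t>0$. If all entries of $A^k$ are positive and virus $k$ is present, then $y^k(t)\gg0$ for $t>0$. ■

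*Proof:* On $\mathcal D$ the matrices $J_k(s)$ are Metzler, and $\dot z^k\le\delta_w^k(1-z^k)$. On bounded subsets, $\dot s_i\ge(\min_k\delta_i^k)(1-s_i)-Cs_i$ for some constant $C$. These facts give all but the last claim.

A present virus has, for some $j$, $p_j^k(t)>0$ for all $t>0$. For each $i$, either $B^k_{ij}>0$ or $b_i^kc_j^k>0$. Variation of constants then gives $p_i^k(t)>0$ for all $i$, and hence $z^k(t)>0$. □

## III. Preliminaries

**Lemma 2** ([18], [19]). Let $N$ be a Metzler matrix.

(i) $N$ is Hurwitz if, and only if, $Nv\ll0$ for some $v\gg0$. In that case $-N^{-1}\ge0$.

(ii) If $N$ is irreducible and $Nv=0$ for some $v\gg0$, then $0$ is a simple eigenvalue and all other eigenvalues have negative real parts.

(iii) Let $N(t)$ be continuous and Metzler. If $\dot v\le N(t)v$, $\dot v'\ge N(t)v'$ and $v(0)\le v'(0)$, then $v(t)\le v'(t)$ for $t\geq 0$. ■

**Lemma 3.** Let $y^*\in\mathcal D$ be an exponentially stable equilibrium. There is a neighbourhood $U$ of $y^*$ such that every system with sufficiently close parameters has an exponentially stable equilibrium in $\mathcal D$ that attracts $U$ and has the same survivors as $y^*$. ■

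*Proof:* The implicit function theorem gives an exponentially stable equilibrium close to $y^*$, and a fixed quadratic Lyapunov function gives $U$. This equilibrium is the limit of the perturbed trajectory starting at $y^*$. It therefore lies in $\mathcal D$ and has no additional survivors. By closeness, it loses none. □

For a separable network and $x\in\mathbb R^m_+$, define

$$
a_i^k=\frac{u_i^k}{\delta_i^k},\qquad R_k(s)=\sum_ic_ia_i^ks_i,\qquad \sigma_i(x)=\frac1{1+\sum_ka_i^kx_k},
$$

$$
\Phi(x)=\sum_ic_i\log\Big(1+\sum_ka_i^kx_k\Big)-\sum_kx_k. \tag{2}
$$

Here $R_k(s)$ is the reproduction number of virus $k$ at susceptible fractions $s$. Let $y[x]$ denote the state with $p_i^k=a_i^k\sigma_i(x)x_k$ and $z^k=c^kp^k$. For $K\subseteq[m]$, let $X_K=\{x\ge0:x_k=0\text{ for }k\notin K\}$.

**Lemma 4.** Let the network be separable. The equilibria in $\mathcal D$ are the states $y[x]$ with $x\ge0$ and

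$$
x_k\big(R_k(\sigma(x))-1\big)=0\quad\text{for all }k. \tag{3}
$$

At such a state, $s=\sigma(x)$ and $cp^k=x_k$. A point $x\in X_K$ maximizes $\Phi$ on $X_K$ if, and only if, (3) holds and $R_k(\sigma(x))\le1$ for all $k\in K$. Maximizers on $X_K$ exist, and they share one value of $\sigma(x)$, denoted by $s^K$. ■

*Proof:* At an equilibrium $z^k=c^kp^k$, so $D^kp^k=\operatorname{diag}(s)u^k\,cp^k$. With $x_k=cp^k$, this reads $p_i^k=a_i^ks_ix_k$. Summing over $k$ gives $s=\sigma(x)$, and multiplying by $c$ gives (3). The converse follows by substitution.

The function $\Phi$ is concave, tends to $-\infty$ at infinity, and has $\partial\Phi/\partial x_k=R_k(\sigma(x))-1$. This gives existence and the optimality conditions. Strict concavity of the logarithm forces any two maximizers to have the same $\sum_ka^kx_k$. □

Every equilibrium thus maximizes $\Phi$ on $X_K$, where $K$ is its set of survivors. In particular, $s$ and $\Phi$ take only finitely many values on the set of equilibria.

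**Lemma 5.** Let the network be separable and let $s\gg0$. Then $J_k(s)$ is Hurwitz if, and only if, $R_k(s)<1$. If $R_k(s)>1$, then $J_k(s)v\gg0$ for some $v\gg0$. ■

*Proof:* Put $S=\operatorname{diag}(s)$ and $v=(Sa^k,\ c^kSa^k+\tau)$. Then

$$
J_k(s)v=\big((R_k(s)-1)Su^k+\tau Sb^k,\ -\delta_w^k\tau\big).
$$

If $R_k(s)<1$, take a small $\tau>0$ and apply Lemma 2(i). If $R_k(s)\ge1$, then $\tau=0$ gives $J_k(s)v\ge0$ with $v\gg0$, which is incompatible with $-J_k(s)^{-1}\ge0$. For the last claim, take $\tau<0$ close to zero. □

## IV. Equilibria of Separable Networks

We call the healing rates *regular* if $\Phi$ has a unique maximizer $x^*$ on $\mathbb R_+^m$, and $R_k(\sigma(x^*))<1$ whenever $x_k^*=0$.

**Theorem 1.** Consider (1) on a separable network.

(i) The system is not bistable for any healing and decay rates.

(ii) Almost all healing rates are regular.

(iii) For regular healing rates, $y[x^*]$ is exponentially stable and has at most $n$ survivors. ■

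*Proof:* See Appendix. □

Theorem 1 singles out one candidate for the outcome. It does not by itself rule out oscillations.

## V. Global Convergence on Pooled Networks

**Theorem 2.** Consider (1) on a pooled network, with any $m$ and $n$ and any healing and decay rates. Let $y(0)\in\mathcal D$, and let $K$ be the set of viruses present. Then $y(t)$ converges to an equilibrium $y[x^*]$, where $x^*$ maximizes $\Phi$ on $X_K$. In particular, $s(t)\to s^K$. ■

*Proof:* See Appendix. □

Theorem 2 answers question (i) for pooled networks. It needs no genericity assumption: each trajectory has a limit even when the maximizers form a continuum. The proof rests on a free energy which, for spread through the resource alone, is

$$
\sum_ic_i\Big(s_i\log s_i+\sum_kp_i^k\log\frac{p_i^k}{a_i^kz^k}\Big)+\sum_kz^k .
$$

**Remark 1** (Epidemiological Interpretation). For almost all healing rates, the outcome depends only on the set $K$, the weights $c_i$ and the ratios $a_i^k$. The decay rates and the initial infection levels play no role. The survivors need not include the virus with the largest basic reproduction number $R_k(\mathbf 1)$; see Section VIII. ■

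**Corollary 1.** Consider (1) on a pooled network, with all viruses present.

(i) If $m=2$, $R_1(s^{\{2\}})>1$ and $R_2(s^{\{1\}})>1$, then there is exactly one coexisting equilibrium. It is exponentially stable, and $y(t)$ converges to it.

(ii) If $R_1(\mathbf 1)>1$ and $a^1>a^k$ for all $k\ge2$, then $y(t)$ converges to the single-virus endemic equilibrium of virus 1. ■

*Proof:* (i) By Lemma 4, the maximizers of $\Phi$ correspond exactly to the coexisting equilibria. Two distinct maximizers would make $a^1$ and $a^2$ parallel, and hence equal by (3). This would give $R_1(s^{\{2\}})=R_2(s^{\{2\}})\le1$, a contradiction. So the healing rates are regular, and Theorems 1 and 2 apply.

(ii) We have $R_k(s^{\{1\}})<R_1(s^{\{1\}})=1$ for $k\ge2$. Hence $s^{[m]}=s^{\{1\}}$, and (3) gives $x_k^*=0$ for $k\ge2$. □

On pooled networks, part (i) settles the uniqueness question raised in [3], and part (ii) makes the exclusion in [3, Theorem 6] global for any number of viruses. Global convergence also holds on an open set of parameters.

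**Theorem 3.** Consider a pooled network with regular healing rates and any decay rates. Every system (1) whose parameters satisfy Assumption 1 and are sufficiently close to these has an exponentially stable equilibrium with the same survivors as $y[x^*]$. It attracts every initial state in $\mathcal D$ in which all viruses are present. ■

*Proof:* See Appendix. □

For instance, a resource-borne epidemic with regular healing rates keeps its survivors when weak direct contacts are added along arbitrary, virus-dependent graphs.

## VI. Bistability of Non-Separable Networks

With three or more viruses, the rank-one structure is also necessary.

**Theorem 4.** Let $m\ge3$ and $n\ge3$. Suppose that the network satisfies Assumption 2 and is not separable. Then, for any decay rates, there is a nonempty open set of healing rates for which (1) has at least two exponentially stable endemic equilibria in $\mathcal D$. ■

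*Proof:* See Appendix. □

Under these hypotheses on $m$, $n$ and the $A^k$, Theorems 1 and 4 answer question (ii): bistability is possible exactly when the $mn\times n$ matrix obtained by stacking $A^1,\dots,A^m$ has rank at least two. In [7], a second layer is designed to produce bistability. Here all layers are prescribed, and they may be identical and undirected. The theorem applies, for example, to $A^k=\mathbf 1\mathbf 1^\top+\varepsilon I$ for every $\varepsilon>0$.

**Corollary 2.** Let $m,n\ge3$ and let Assumption 2 hold. Suppose that either all $b^k=0$ or all $B^k=0$. Then exactly one of the following holds.

(a) The network is separable. For all healing rates, every trajectory in $\mathcal D$ converges. For almost all healing rates, its limit depends only on which viruses are present.

(b) The system is bistable for a nonempty open set of healing rates. ■

*Proof:* If all $B^k=0$, a separable network is pooled with $\theta_k=1$. If all $b^k=0$, then $z^k$ does not affect $p$ and converges whenever $p$ does. We may then replace $c^k$ by $c$, which makes a separable network pooled with $\theta_k=0$. Now apply Theorems 1, 2 and 4, using Theorem 1(ii) for each subset of the viruses. □

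**Remark 2.** The positive diagonal in Assumption 2 cannot simply be dropped. Suppose that all $b^k=0$ and each layer is a directed cycle through all nodes. Let $g_k$ be the product of the nonzero entries of $(D^k)^{-1}B^k$. At an exponentially stable equilibrium, $g_k\prod_is_i$ equals $1$ for the survivors and is less than $1$ for the other viruses. If the $g_k$ are distinct, only the virus with the largest $g_k$ can survive, and its single-virus endemic equilibrium is unique. So there is no open set of bistable healing rates. ■

## VII. Mitigation Strategies

Let $K\subseteq[m]$ be a set of benign viruses, and call the others malignant. The vector $s^K$ does not depend on the parameters of the malignant viruses. As in [3], the cost of treating virus $l$ is $\Gamma_l=\sum_i\delta_i^l$.

**Theorem 5.** Consider (1) on a pooled network, with $y(0)\in\mathcal D$ and all viruses present.

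(i) If $R_l(s^K)<1$ for all $l\notin K$, then every malignant virus is eradicated.

(ii) If $R_l(s^K)>1$ for some $l\notin K$, then some malignant virus converges to a positive level.

(iii) Define

$$
\Gamma_l^*=\Big(\sum_i\sqrt{c_iu_i^ls_i^K}\Big)^2 .
$$

If $\Gamma_l>\Gamma_l^*$ for all $l\notin K$, then the allocation $\delta_i^l\propto\sqrt{c_iu_i^ls_i^K}$ eradicates all malignant viruses. If $\Gamma_l<\Gamma_l^*$ for some $l\notin K$, then no allocation does. ■

*Proof:* Let $y[x^*]$ be the limit given by Theorem 2. In case (i), a maximizer on $X_K$ is a maximizer on $\mathbb R^m_+$ by Lemma 4. Hence $\sigma(x^*)=s^K$, and (3) gives $x_l^*=0$ for $l\notin K$. In case (ii), $x^*\in X_K$ would give $R_l(\sigma(x^*))=R_l(s^K)>1$, contrary to Lemma 4. For (iii), the Cauchy–Schwarz inequality gives $R_l(s^K)\,\Gamma_l\ge\Gamma_l^*$, with equality for the stated allocation. □

**Remark 3** (Virus as vaccine). The strategy in [3, Theorem 8] makes the benign virus stronger at every node and yields a local guarantee. On pooled networks, one weighted inequality for each malignant virus suffices, and the guarantee is global. Taking $K=\emptyset$ gives the cost of eradication without a benign virus. ■

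## VIII. An Example

Consider a pooled network with $n=2$, $c=(\tfrac12,\tfrac12)$ and

$$
a^1=(4,1),\qquad a^2=(1,4),\qquad a^3=(5,\tfrac14).
$$

Virus 3 is malignant. It has the largest basic reproduction number, $21/8$ against $5/2$, and neither of the other viruses dominates it entrywise. Nevertheless, $s^{\{1\}}=(\tfrac13,\tfrac23)$ and $R_3(s^{\{1\}})=11/12$. So virus 1 eradicates virus 3 whenever exactly these two are present.

Releasing the second benign virus defeats this strategy, since $s^{\{1,2\}}=(\tfrac25,\tfrac25)$ and $R_3(s^{\{1,2\}})=21/20$. In fact, $s^{\{2,3\}}=(\tfrac{30}{79},\tfrac{32}{79})$ and $R_1(s^{\{2,3\}})=76/79$. With all three present, virus 1 is therefore eradicated, while viruses 2 and 3 coexist.

## IX. Conclusions

On pooled networks, competition among any number of viruses always settles at a maximizer of a concave function. For $m,n\ge3$ and under Assumption 2, a common rank-one structure is exactly what excludes bistability for all healing rates.

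We have not settled global convergence for all separable networks that use both routes without being pooled. For these, Theorem 1 gives local stability and excludes bistability. Theorem 4 also does not cover two viruses, two nodes, or nodes without internal transmission.

## Appendix

### Proof of Theorem 1

At an equilibrium, the Jacobian is block triangular. It has one diagonal block $J_k(s)$ for each virus with $y^k=0$, and one joint block for the survivors.

*Part (i).* If $y[x]$ is exponentially stable, then $x$ maximizes $\Phi$ on $\mathbb R_+^m$, by Lemmas 4 and 5. The segment between two maximizers consists of maximizers, and so gives a curve of equilibria. This is impossible, since exponentially stable equilibria are isolated.

*Part (ii).* Fix healing rates, and multiply those of virus $k$ by $\tau_k>0$. By Fubini's theorem, it suffices to prove regularity for almost all $\tau$. With $x_k=\tau_k\xi_k$, the maximum of the resulting function (2) is

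$$
g(\tau)=\max_{\xi\ge0}\Big[\sum_ic_i\log\Big(1+\sum_ka_i^k\xi_k\Big)-\sum_k\tau_k\xi_k\Big].
$$

The function $g$ is finite and convex, and $-\xi$ is a subgradient for every maximizer $\xi$. Convex functions are differentiable almost everywhere, so the maximizer is unique for almost all $\tau$.

Suppose that $x_k^*=0$ while virus $k$ has reproduction number one there. Then $\tau_k=\sum_ic_ia_i^ks_i^{[m]\setminus\{k\}}$. The right side does not depend on $\tau_k$, so this also occurs only on a null set.

*Part (iii).* Let $K$ be the set of survivors, and evaluate all quantities at $y[x^*]$. Suppose that $\sum_{k\in K}h_ka^k=0$. Then $\sum_{k\in K}h_k=\sum_{k\in K}h_kR_k(s)=0$, so $\Phi$ is constant in the direction $h$. Uniqueness of $x^*$ forces $h=0$. Thus the $a^k$ with $k\in K$ are linearly independent. So are the $p^k$, and $|K|\le n$.

The blocks with $k\notin K$ are Hurwitz by Lemma 5. For the survivors we use stationary weights, in the spirit of [20]. For $k\in K$, define a stochastic matrix $Q^k$ on $[n]\cup\{w\}$ by

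$$
Q^k_{ij}=\frac{B^k_{ij}p_j^k}{(A^kp^k)_i},\qquad Q^k_{iw}=\frac{b_i^kz^k}{(A^kp^k)_i},\qquad Q^k_{wj}=\frac{c_j^kp_j^k}{z^k},\qquad Q^k_{ww}=0 .
$$

If $b^k=0$, omit the index $w$, since $z^k$ then only contributes the eigenvalue $-\delta_w^k$. The matrix $Q^k$ is irreducible. Because $A^k=u^kc$, it has the stationary measure

$$
\nu_i^k=c_ip_i^k,\qquad \nu_w^k=\sum_i\nu_i^kQ^k_{iw}.
$$

Write the perturbations of $p_i^k$ and $z^k$ as $p_i^kv_i^k$ and $z^kv_w^k$. The linearized equations are

$$
\frac{\dot v_i^k}{\delta_i^k}=(Q^kv^k)_i-v_i^k-\frac1{s_i}\sum_{l\in K}p_i^lv_i^l,\qquad 
\frac{\dot v_w^k}{\delta_w^k}=(Q^kv^k)_w-v_w^k .
$$

Let $E=\frac12\sum_{k,\alpha}\nu_\alpha^k(v_\alpha^k)^2/\delta_\alpha^k$, where $\alpha$ runs over the indices of $Q^k$. Stationarity gives

$$
\dot E=-\frac12\sum_{k,\alpha,\beta}\nu_\alpha^kQ^k_{\alpha\beta}(v_\alpha^k-v_\beta^k)^2-\sum_i\frac{c_i}{s_i}\Big(\sum_{k}p_i^kv_i^k\Big)^2 .
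$$

If $\dot E=0$, then each $v^k$ is a constant vector, and independence of the $p^k$ gives $v=0$. Hence $\dot E$ is negative definite, and the block is Hurwitz. □

### Proof of Theorem 2

Put $P_k=cp^k$ and $\lambda_k=(1-\theta_k)P_k+\theta_kz^k$. On a pooled network, (1) becomes

$$
\dot p_i^k=\delta_i^k\,(a_i^ks_i\lambda_k-p_i^k),\qquad \dot z^k=\delta_w^k\,(P_k-z^k). \tag{4}
$$

Let $T_t$ denote its flow.

**Lemma 6.** There are a function $F$ and a constant $\eta>0$ such that

(a) $\dot F\le-\eta\|\dot y\|^2$ for $t>0$ along every trajectory starting in $\mathcal D'$;

(b) $F(y[x])=-\Phi(x)$ at every equilibrium;

(c) $F\circ T_1$ is continuous on $\mathcal D'$. ■

*Proof:* Define

$$
G_k(P,z)=z-z\log z-\int_z^P\log\big((1-\theta_k)v+\theta_kz\big)\,dv,\qquad G_k(0,0)=0,
$$

$$
F_0=\sum_ic_i\Big(s_i\log s_i+\sum_kp_i^k\log\frac{p_i^k}{a_i^k}\Big)+\sum_kG_k(P_k,z^k).
$$

A virus that is not present contributes zero to $F_0$. For the others, all arguments of the logarithms are positive when $t>0$, by Lemma 1. Differentiation gives

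$$
\frac{\partial F_0}{\partial p_i^k}=c_i\log\frac{p_i^k}{a_i^ks_i\lambda_k},\qquad 
\frac{\partial F_0}{\partial z^k}=-\int_{z^k}^{P_k}\frac{\theta_k\,dv}{(1-\theta_k)v+\theta_kz^k}.
$$

By (4), the product of the second derivative with $\dot z^k$ is nonpositive. Also, $(\alpha-\beta)\log(\alpha/\beta)\ge(\alpha-\beta)^2/\max\{\alpha,\beta\}$ for $\alpha,\beta>0$. Since $\mathcal D'$ is bounded, there is $\eta_0>0$ such that

$$
\dot F_0\le-\sum_{i,k}c_i\delta_i^k\,(p_i^k-a_i^ks_i\lambda_k)\log\frac{p_i^k}{a_i^ks_i\lambda_k}\le-\eta_0\sum_k\|\dot p^k\|^2 .
$$

Moreover, $\frac{d}{dt}(P_k-z^k)^2\le\big(\dot P_k^2-(\dot z^k)^2\big)/\delta_w^k$ and $|\dot P_k|\le\|\dot p^k\|$. Hence (a) holds for

$$
F=F_0+\varepsilon\sum_k(P_k-z^k)^2
$$

with $\varepsilon>0$ small.

At an equilibrium, $P_k=z^k=x_k$ and $p_i^k/a_i^k=s_ix_k$. So $F=\sum_ic_i\log s_i+\sum_kx_k=-\Phi(x)$, which is (b).

If $\theta_k<1$, evaluating the integral shows that $G_k$ is continuous on $\mathbb R_+^2$. If $\theta_k=1$, then $G_k=z-P\log z$, which is continuous on each cone $\{0\le P\le Cz\}$. By Lemma 2(iii),

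$$
e^{J_k(0)}y^k(0)\le y^k(1)\le e^{J_k(\mathbf 1)}y^k(0).
$$

The last row of $e^{J_k(0)}$ is positive because $c\gg0$. Therefore $P_k(1)\le Cz^k(1)$, with $C$ independent of $y(0)$. This proves (c). □

We now prove the theorem. Discarding the viruses that are not present and shifting time, we may assume that $K=[m]$ and $y(0)\in\mathcal D'$.

*Part 1: Convergence of $s$.* By Lemma 6(c), $F$ is bounded along the trajectory for $t\ge1$. Hence

$$
\int_1^\infty\|\dot y\|^2\,dt<\infty . \tag{5}
$$

Since $\dot y$ is uniformly continuous, $\dot y\to0$. So the $\omega$-limit set $\Omega$ consists of equilibria. It is connected, and $s$ takes finitely many values on equilibria. Therefore $s(t)$ converges to some $s^*\gg0$.

*Part 2: Optimality.* Define

$$
W_k=\sum_i\frac{c_ip_i^k}{\delta_i^k}+\frac{\theta_kz^k}{\delta_w^k}.
$$

By (4),

$$
\dot W_k=(R_k(s)-1)\,\lambda_k . \tag{6}
$$

Suppose that $R_k(s^*)>1$. Then $W_k$ is positive and eventually nondecreasing, so every $y[x]\in\Omega$ has $x_k>0$. By (3), $R_k(s^*)=1$, a contradiction. Thus $R_k(s^*)\le1$ for all $k$. By Lemma 4, $x$ maximizes $\Phi$ whenever $y[x]\in\Omega$.

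*Part 3: Convergence to a single point.* Fix $y^*=y[x^*]\in\Omega$, and let $W_k^*=W_k(y^*)$. Consider the Volterra-type function

$$
V=\sum_{k:\,x_k^*>0}\Big(W_k-W_k^*-W_k^*\log\frac{W_k}{W_k^*}\Big)+\sum_{k:\,x_k^*=0}W_k\ \ge0 .
$$

We claim that, for some constant $C$,

$$
\dot V\le C\|\dot y\|^2 \tag{7}
$$

in a neighbourhood of $y^*$ in $\mathcal D$. Write $e=\|\dot y\|$ and $d=\|s-s^*\|$. By (6),

$$
\dot V=\sum_k(R_k(s)-1)(\lambda_k-x_k^*)+\sum_{k:\,x_k^*>0}(R_k(s)-1)\Big(x_k^*-\frac{\lambda_kW_k^*}{W_k}\Big). \tag{8}
$$

From (4), $p_i^k=a_i^ks_i\lambda_k+O(e)$ and $z^k=\lambda_k+O(e)$. Near $y^*$, it follows that

$$
\sum_ka_i^k\lambda_k=\frac1{s_i}-1+O(e),\qquad W_k=\kappa_k(s)\lambda_k+O(e),
$$

where $\kappa_k(s)=\sum_ic_ia_i^ks_i/\delta_i^k+\theta_k/\delta_w^k>0$.

By (3) and Part 2, $\sum_k(R_k(s^*)-1)(\lambda_k-x_k^*)\le0$. The first sum in (8) is therefore at most

$$
\begin{aligned}
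\sum_k\big(R_k(s)-R_k(s^*)\big)(\lambda_k-x_k^*)
&=\sum_ic_i(s_i-s_i^*)\Big(\frac1{s_i}-\frac1{s_i^*}+O(e)\Big)\\
&\le-(\min_ic_i)\,d^2+O(de).
\end{aligned}
$$

In the second sum, $\lambda_k$ and $W_k$ are bounded away from zero. Thus $R_k(s)-1=\dot W_k/\lambda_k=O(e)$. Since $W_k^*=\kappa_k(s^*)x_k^*$, the other factor equals

$$
x_k^*\,\frac{W_k-\kappa_k(s^*)\lambda_k}{W_k}=O(d+e).
$$

Altogether, $\dot V\le-(\min_ic_i)d^2+O(de+e^2)$. Young's inequality now gives (7).

Suppose that $y(t)$ does not converge to $y^*$. Then, for some small $\rho>0$, there are times $t_j<t_j'$ tending to infinity such that $y(t_j)\to y^*$, $\|y(t)-y^*\|\le\rho$ on $[t_j,t_j']$, and $\|y(t_j')-y^*\|=\rho$. By (5) and (7), $V(y(t_j'))\to0$.

So there is a point $y[x]\in\Omega$ at distance $\rho$ from $y^*$ with $V=0$. On $\Omega$ we have $W_k=\kappa_k(s^*)x_k$, so $V=0$ forces $x=x^*$. This is a contradiction. □

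### Proof of Theorem 3

Let $y^*=y[x^*]$, and take $U$ from Theorem 1(iii) and Lemma 3. Suppose that the claim fails. Then there are parameters converging to the given ones, and corresponding trajectories with all viruses present, that never enter $U$.

Their $\omega$-limit sets $\Omega_j\subseteq\mathcal D'$ are compact and connected. Along a subsequence, they converge in the Hausdorff metric to a compact connected set $\Omega$. This set is positively invariant under the unperturbed flow $T_t$, and it does not contain $y^*$.

We first show that $\tilde F=F\circ T_1$ is constant on $\Omega$, by a standard level-set argument (cf. [21]). If it is not, $\tilde F(\Omega)$ is a nondegenerate interval. By Lemmas 4 and 6(b), we can choose $\alpha$ in its interior that is not the value of $\tilde F$ at any equilibrium.

Let $\mathcal L=\{y\in\mathcal D':\tilde F(y)\le\alpha\}$. By Lemma 6(a), $\tilde F(T_ty)<\alpha$ for $y\in\mathcal L$ and $t\in[1,2]$. By compactness, the same holds for the $j$th perturbed flow when $j$ is large. That flow therefore maps $\mathcal L$ into itself for all $t\ge1$. For large $j$, $\Omega_j$ contains a point with $\tilde F<\alpha$. The $j$th trajectory then enters $\mathcal L$, so $\Omega_j\subseteq\mathcal L$. But $\Omega_j$ also contains a point with $\tilde F>\alpha$, a contradiction.

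Hence $\tilde F$ is constant on $\Omega$. By Lemma 6(a), $\Omega$ consists of equilibria, and by connectedness they share one vector $s=\bar s$. Since $y^*\notin\Omega$ and the maximizer is unique, Lemma 4 gives $R_k(\bar s)>1$ for some $k$.

By Lemma 5 and continuity, there are $v\gg0$ and $\kappa>0$ such that, for large $j$, the perturbed matrix satisfies $J_k(s(t))v\ge\kappa v$ along the $j$th trajectory for all large $t$. The perturbed $A^k$ is positive, so $y^k(t)\gg0$ by Lemma 1. By Lemma 2(iii), $y^k$ then grows exponentially. This contradicts boundedness. □

### Proof of Theorem 4

For $\varphi\gg0$ in $\mathbb R^n$, let the row $\Pi^k(\varphi)$ be the stationary distribution of the irreducible stochastic matrix with entries

$$
\frac{A^k_{ij}\varphi_j}{(A^k\varphi)_i}. \tag{9}
$$

The map $\Pi^k$ is positive, rational, and homogeneous of degree zero. Given $\varphi^1,\dots,\varphi^m\gg0$, define a positive $m\times m$ matrix by

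$$
M_{kl}=\Pi^k(\varphi^k)\,\varphi^l .
$$

Consider two conditions:

(A) some $2\times2$ principal minor of $M$ is negative;

(B) some $3\times3$ principal submatrix of $M$ has positive $2\times2$ principal minors and a negative determinant.

The theorem follows from the next two lemmas. Openness of the set of healing rates follows from Lemma 3.

**Lemma 7.** If (A) or (B) holds for some $\varphi^1,\dots,\varphi^m$, then, for any decay rates, there are healing rates for which (1) has two exponentially stable endemic equilibria with different sets of survivors. ■

*Proof: Part 1: A Lotka–Volterra system.* We construct $r\in\mathbb R^m$ and two nonnegative vectors with different supports. Each of them, denoted by $\xi$ with support $K$, will satisfy

$$
(M\xi)_k=r_k\ \ (k\in K),\qquad (M\xi)_k>r_k\ \ (k\notin K),\qquad 1\le|K|\le2,\qquad \det M_{KK}>0. \tag{10}
$$

In case (A), label the two indices $1,2$. Choose $t$ with $M_{11}/M_{12}<t<M_{21}/M_{22}$, and put $\xi=e_1$ and $\xi'=te_2$.

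In case (B), label the three indices $1,2,3$. Let $M'$ be the submatrix and $N=(M')^{-1}$. The diagonal of $N$ is negative. Since $M'Ne_3=e_3$ and $M'$ is positive, the column $Ne_3$ has a positive entry. Exchanging the labels $1$ and $2$ if necessary, we may assume $N_{23}>0$. Jacobi's identity gives

$$
N_{22}N_{33}-N_{23}N_{32}=M_{11}/\det M'<0,
$$

so $N_{32}>0$. Hence $v=N(e_3-e_2)$ has $v_2>0>v_3$. Put

$$
\xi=(1+|v_1|+v_1)e_1+v_2e_2,\qquad \xi'=(1+|v_1|)e_1-v_3e_3 .
$$

The first three entries of $M\xi-M\xi'$ are $0,-1,1$.

In both cases, let $r_k=\min\{(M\xi)_k,(M\xi')_k\}$ for the labelled indices, and $r_k=-1$ for all others. Then both vectors satisfy (10).

For any $\gamma\gg0$, a vector satisfying (10) is an equilibrium of

$$
\dot\xi_k=\gamma_k\xi_k\big(r_k-(M\xi)_k\big) \tag{11}
$$

with a Hurwitz Jacobian. Indeed, this Jacobian is block triangular, with negative scalar blocks for $k\notin K$. The remaining block is $-\operatorname{diag}(\gamma_k\xi_k)M_{KK}$. It has negative trace, and positive determinant if $|K|=2$.

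*Part 2: Realization near the epidemic threshold.* Let

$$
d_i^k=\frac{(A^k\varphi^k)_i}{\varphi_i^k},\qquad \delta_i^k=(1-\varepsilon r_k)\,d_i^k,
$$

with $\varepsilon>0$ small. Let $L^k$ be the matrix $J_k(\mathbf 1)$ at $\varepsilon=0$. In the variable $q=y/\varepsilon$, system (1) is exactly $\dot q^k=L^kq^k+\varepsilon g^k(q)$, where

$$
g_i^k(q)=r_kd_i^kq_i^k-\Big(\sum_lq_i^l\Big)\big([B^k\ \ b^k]\,q^k\big)_i\quad(i\in[n]),\qquad g^k_{n+1}=0 .
$$

Define the row $\psi^k$ by $\psi_i^k=\Pi_i^k(\varphi^k)/(A^k\varphi^k)_i$. Stationarity for (9) means that $\psi^k(A^k-\operatorname{diag}(d^k))=0$. Hence

$$
\hat\varphi^k=(\varphi^k,\ c^k\varphi^k),\qquad \hat\psi^k=(\psi^k,\ \psi^kb^k/\delta_w^k)
$$

are right and left null vectors of $L^k$.

If $b^k\ne0$, then $L^k$ is irreducible. If $b^k=0$, it is block triangular, with the irreducible block $A^k-\operatorname{diag}(d^k)$ and the scalar block $-\delta_w^k$. In both cases, Lemma 2(ii) shows that zero is a simple eigenvalue of $L^k$ and that all others have negative real parts.

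Write $q^k=\xi_k\hat\varphi^k+\zeta^k$ with $\hat\psi^k\zeta^k=0$. The system becomes

$$
\dot\xi=\varepsilon f_1(\xi,\zeta),\qquad \dot\zeta=H\zeta+\varepsilon f_2(\xi,\zeta),
$$

where $H$ is Hurwitz and $f_1,f_2$ are polynomial. At $\zeta=0$,

$$
\hat\psi^kg^k=\xi_k\sum_i\Pi_i^k(\varphi^k)\Big(r_k-\sum_l\xi_l\varphi_i^l\Big)=\xi_k\big(r_k-(M\xi)_k\big).
$$

So $f_1(\cdot,0)$ is the vector field (11), with $\gamma_k=1/(\hat\psi^k\hat\varphi^k)$.

Apply the implicit function theorem to $f_1=0$, $H\zeta+\varepsilon f_2=0$. Each of the two points $(\xi,0)$ from Part 1 continues to a locally unique solution for small $\varepsilon$. The same argument works in the invariant subspace $\{q^k=0,\ k\notin K\}$, so the solution lies in that subspace. For small $\varepsilon>0$, the state $y=\varepsilon q$ is thus an equilibrium in $\mathcal D$ whose set of survivors is $K$.

By a Schur complement, its Jacobian has $m$ eigenvalues $\varepsilon(\mu+o(1))$, where $\mu$ runs over the eigenvalues of the Jacobian of (11). The remaining eigenvalues tend to those of $H$. Both equilibria are therefore exponentially stable. □

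**Lemma 8.** Let $m,n\ge3$ and let Assumption 2 hold. If neither (A) nor (B) holds for any $\varphi^1,\dots,\varphi^m\gg0$, then the network is separable. ■

*Proof: Part 1: The maps $\Pi^k$ coincide.* This step is related to the use of independent left eigenvectors in [7]. Take $\varphi^k=\varphi$ and $\varphi^l=\chi=\varphi+\tau h$. The principal minor of $M$ on $\{k,l\}$ equals

$$
\tau\big[(\Pi^k(\varphi)\varphi)(\Pi^l(\chi)h)-(\Pi^k(\varphi)h)(\Pi^l(\chi)\varphi)\big].
$$

It is nonnegative for small $\tau$ of either sign, so the bracket vanishes at $\tau=0$ for every $h$. Hence $\Pi^k(\varphi)$ and $\Pi^l(\varphi)$ are parallel probability vectors, and so are equal. Write $\Pi$ for the common map, and set

$$
\Delta(\varphi,\chi)=(\Pi(\varphi)\varphi)(\Pi(\chi)\chi)-(\Pi(\varphi)\chi)(\Pi(\chi)\varphi)\ \ge0 .
$$

*Part 2: A limit.* We claim that

$$
\Pi(\varphi+Te_j)\to e_j\quad\text{as }T\to\infty. \tag{12}
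$$

Fix a layer $A=A^k$. In (9), each row $i$ with $A_{ij}>0$ tends to $e_j$, and the other rows do not change. In the limiting chain, $j$ is absorbing because $A_{jj}>0$, and it is reachable from every state by irreducibility. So $e_j$ is the only stationary distribution of that chain, which gives (12).

It follows that

$$
\Delta(\varphi,\varphi+Te_j)/T\ \to\ \Pi(\varphi)\varphi-\Pi_j(\varphi)\varphi_j>0. \tag{13}
$$

Thus the rational function $\Delta$ is not identically zero, and it is positive on an open dense set. Since (B) never holds, continuity gives

$$
\det\big[\Pi(\varphi^k)\varphi^l\big]_{k,l\in[3]}\ge0\quad\text{for all }\varphi^1,\varphi^2,\varphi^3\gg0. \tag{14}
$$

*Part 3: Images of coordinate lines.* Fix $t>0$ and a large $T$. In (14), take

$$
\varphi^1=\varphi,\qquad \varphi^2=\varphi+Te_j,\qquad \varphi^3=\varphi+te_j+\tau h,
$$

and write $\pi^k=\Pi(\varphi^k)$. The vector $\varphi+te_j$ is a linear combination of $\varphi^1$ and $\varphi^2$. By a column operation, the determinant in (14) equals

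$$
\tau\det\big[\pi^k\varphi^1,\ \pi^k\varphi^2,\ \pi^kh\big]_{k\in[3]} .
$$

As in Part 1, the last determinant vanishes at $\tau=0$ for every $h$. Expanding it along the third column gives a linear relation among $\pi^1,\pi^2,\pi^3$. The coefficient of $\pi^3$ is $\Delta(\varphi^1,\varphi^2)$, which is nonzero by (13).

Now let $T\to\infty$. By (12), the vectors $\Pi(\varphi)$, $e_j$ and $\Pi(\varphi+te_j)$ are linearly dependent. The first two are independent, so the third lies in their span. Consequently, for $i,l\ne j$, the ratio $\Pi_i/\Pi_l$ does not depend on $\varphi_j$.

*Part 4: The form of $\Pi$.* By Part 3 and homogeneity, $\Pi_i/\Pi_l=f_{il}(\varphi_i/\varphi_l)$ for smooth positive functions $f_{il}$. For distinct $i,j,l$, which exist since $n\ge3$,

$$
f_{il}(tt')=f_{ij}(t)\,f_{jl}(t')\qquad\text{for all }t,t'>0.
$$

Put $\alpha_{il}(t)=tf_{il}'(t)/f_{il}(t)$. Logarithmic differentiation in $t$ and in $t'$ gives $\alpha_{il}(tt')=\alpha_{ij}(t)=\alpha_{jl}(t')$. All these functions therefore equal one constant $\alpha$. With $c=\Pi(\mathbf 1)$, we obtain $\Pi_i(\varphi)\propto c_i\varphi_i^\alpha$, and (12) shows that $\alpha>0$.

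Fix a layer $k$, and let $A=\operatorname{diag}(A^k\mathbf 1)^{-1}A^k$. This matrix is stochastic and defines the same chain (9) as $A^k$. Stationarity reads

$$
c_j\varphi_j^{\alpha-1}=\sum_i\frac{c_i\varphi_i^\alpha A_{ij}}{(A\varphi)_i}. \tag{15}
$$

Let $\varphi_j\to0$, with the other entries equal to one. Every denominator has a positive limit, by the positive diagonal for $i\neq j$ and by irreducibility for $i=j$. Also, $A_{ij}>0$ for some $i\ne j$. The right side of (15) thus has a finite positive limit, which forces $\alpha=1$.

*Part 5: Rank one.* Differentiate (15) with respect to $\varphi_l$ at $\varphi=\mathbf 1$. This gives $c_lA_{lj}=\sum_ic_iA_{il}A_{ij}$. With $C=\operatorname{diag}(c)$, this says

$$
CA=A^\top CA .
$$

The right side is symmetric, so $A^\top C=CA$. Hence $CA=CA^2$, that is, $A^2=A$. Each column of $A$ is then fixed by the irreducible stochastic matrix $A$, and so is a constant vector. All rows of $A$ therefore equal its stationary distribution $c$. We conclude that $A^k=(A^k\mathbf 1)\,c$ for every $k$, so the network is separable. □
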